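# Tight Bounds for the Early Stopping Criterion of FSMRank on Convex Objectives

Claude

*Autonomous unpublished manuscript*

***Abstract*— Accelerated gradient solvers are often stopped once the objective barely changes between two iterations. The ranking algorithm FSMRank applies this criterion to FISTA. We determine the worst-case order of the stopping time for convex composite objectives in unrestricted dimension. Let $L_0$ bound the Lipschitz constant of the gradient, and let $R$ be the initial distance to a minimizer. With step size $1/L_0$, or with a line search whose test has a fixed margin, one of the first $T$ iterations changes the objective by $O(L_0R^2T^{-5/2}(\log T)^{-1/2})$. This is tight, including the logarithm. The matching example is an unregularized pairwise squared hinge loss with $O(T)$ features, run from a warm start. The worst-case stopping time at normalized tolerance $\epsilon$ is therefore $\Theta(\epsilon^{-2/5}\log^{-1/5}(1/\epsilon))$. For general convex losses, a line search that starts at $L_0/2^{10}$ and has no margin raises this to $\Theta(\epsilon^{-1/2})$.**

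***Index Terms*— Accelerated gradient algorithm, learning to rank, lower bound, stopping criterion.**

## I. Introduction

The training time of a ranking model depends on the rule that stops the solver. The optimality gap is unknown during training, so implementations monitor an observable quantity. A common choice is the change of the objective in the last iteration.

FSMRank, due to Lai *et al.* [1], is an example. It minimizes a regularized pairwise loss by the accelerated method known as FISTA [2], and it stops when the relative change of the objective is at most $\epsilon_s$. The $O(1/T^2)$ bound on the gap in [1, Theorem 2] implies that this happens within $O(\epsilon_s^{-1/2})$ iterations on a convex problem. We ask how far that guarantee can be improved.

If the objective decreased monotonically, telescoping would give an iteration with change $O(T^{-3})$. Accelerated methods oscillate, however. One then expects a small change near a turning point, but a discrete method may jump over every turning point. The question is how much such jumps cost.

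We answer it with matching bounds. For step size $1/L_0$, or a line search with a margin, the smallest change in $T$ iterations has worst-case order
$$\frac{L_0R^2}{T^{5/2}\sqrt{\log T}}.$$
The upper bound shows that a sharp peak of width $P$ in the objective values dissipates energy of order $\log P$ times the smallest change. The lower bound builds such peaks at this cost from squared hinge losses. We also show that the condition on the step size cannot simply be dropped. With the unmodified line search of [1] and a general convex loss, the order is $L_0R^2/T^2$.

Section II discusses earlier work. Section III states the results, and Section IV explains the examples and their scope. Section V concludes. The proofs are in the appendices.

## II. Related Work

### A. Convergence Measures for Accelerated Methods

The $O(T^{-2})$ bound on the gap is due to Nesterov [3], and to Beck and Teboulle [2] for FISTA. The smallest gradient norm is $O(T^{-3/2})$. This was shown for composite problems with shortened steps by Monteiro and Svaiter [4] (see also [5]) and by Li *et al.* [6], and for smooth problems by Shi *et al.* [7]. Du [8] recently determined the exact worst case of the smallest queried gradient in the smooth setting.

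Li *et al.* [6, Sec. 1.2] describe the rate of successive objective differences as hard to estimate, and give this as a reason to stop on gradient norms instead. For shortened steps, their weighted gradient estimates and the $O(1/t)$ bound on the displacement per iteration can be combined to give $O(T^{-5/2})$. This is the best bound we can extract from earlier work. Theorem 1 improves it, and Theorem 2 shows that only the constant can be improved further. We know of no earlier lower bound for this criterion.

### B. Oscillations and Worst-Case Examples

The oscillation of accelerated methods and its mechanical interpretation are discussed in [9] and [10]. We use the energy function of Chambolle and Dossal [11]. That the discrete method dissipates squared gradients is the idea behind [4], [6], and [7]. Our other tools are the maximal inequality of Hardy and Littlewood [12] and the interpolation theorem of Taylor *et al.* [13].

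## III. Our Results

### A. Optimization Formulation

We consider
$$\min_w F(w)=\ell(w)+r(w)\tag{1}$$
on a Euclidean space. Here $\ell$ is convex with $L_0$-Lipschitz gradient $\ell'$, and $r$ is proper, closed, and convex. We fix a minimizer $w^*$ and a start $w_0\in\operatorname{dom}r$, and write $F^*=F(w^*)$ and $R=\|w_0-w^*\|$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

In FSMRank, $w=(w^+,w^-)\in\mathbb R^{2d}$ and
$$\ell(w)=\frac{\lambda_1}{2}w^TAw+\frac1p\sum_{k=1}^p\big(1-\langle w^+-w^-,\delta_k\rangle\big)_+^2,\tag{2}$$
where $\delta_k$ is the feature difference of the $k$th document pair. The term $r$ is $\lambda_2$ times a weighted $\ell_1$ norm on $\mathbb R^{2d}_+$, and is infinite elsewhere. Convexity holds when $\lambda_1=0$ or the similarity matrix $A$ is positive semidefinite. It is a real assumption, since a matrix of absolute correlations can be indefinite.

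### B. Algorithm

Let $\alpha_1=1$ and $\alpha_{t+1}=(1+\sqrt{1+4\alpha_t^2})/2$. Put $\beta_1=0$ and $\beta_t=(\alpha_{t-1}-1)/\alpha_t$ for $t\ge2$. With $v_0=0$, the iteration is
$$z_t=w_{t-1}+\beta_tv_{t-1},\qquad w_t=\operatorname{prox}_{r/L_t}\!\big(z_t-\ell'(z_t)/L_t\big),\qquad v_t=w_t-w_{t-1}.\tag{3}$$
Write $\mathcal B(x,z)=\ell(x)-\ell(z)-\langle\ell'(z),x-z\rangle$. We study three step rules.

1) *Rule F (fixed):* $L_t=L_0$.
2) *Rule O (original):* Start from $L=L_0/2^{10}$. In each iteration, double the current $L$ until $\mathcal B(w_t,z_t)\le\frac L2\|w_t-z_t\|^2$, and set $L_t=L$.
3) *Rule M (margin):* As Rule O, with $L/4$ in place of $L/2$.

Rule O is that of [1, Algorithm 1], whose initialization we read as $L_0/\gamma^{10}$ with $\gamma=2$.

Let $\Delta_t=F(w_t)-F(w_{t-1})$. The stopping time, with no cap on the number of iterations, is
$$\tau=\min\{t\ge1:\ |\Delta_t|\le\epsilon_s|F(w_{t-1})|\}.$$

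We need two standard facts. First, $\alpha_t-\alpha_{t-1}$ decreases and lies in $[1/2,1]$. Hence $\theta_t=1-\beta_t$ is nonincreasing, $\alpha_t\theta_t$ is nonincreasing for $t\ge2$, and
$$1/t\le\theta_t\le2/\alpha_t\le4/t.\tag{4}$$
Second, let $e_t=F(w_t)-F^*$. Under all three rules, [2, Lemma 4.1 and proof of Theorem 4.4] gives
$$2\alpha_t^2e_t/L_t+\|w_{t-1}+\alpha_tv_t-w^*\|^2\le R^2.$$
Since $w_t$ is a convex combination of $w_{t-1}$ and $w_{t-1}+\alpha_tv_t$, induction gives $\|w_t-w^*\|\le R$. Thus, for $t\ge1$,
$$e_t\le\frac{2L_tR^2}{(t+1)^2},\qquad\|v_t\|\le\frac{4R}{t+1}.\tag{5}$$

### C. Theoretical Analysis

*Theorem 1:* Under Rule F or M, every problem (1) satisfies, for all $T\ge2$,
$$\min_{1\le t\le T}|\Delta_t|\le\frac{CL_0R^2}{T^{5/2}\sqrt{\log T}}.$$

Appendix I contains the proof. The next theorem shows that ranking losses attain this bound.

*Theorem 2:* Fix $T\ge2$ and any of the three rules. There is a training set with $d=O(T)$ features in $[0,1]$ and $d+1$ document pairs with the following property. For the objective (2) with $\lambda_1=\lambda_2=0$, there are a Lipschitz bound $L_0$, a start $w_0\in\mathbb R^{2d}_+$, and a minimizer $w^*$ such that $F^*=L_0R^2>0$ and
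$$\min_{1\le t\le T}|\Delta_t|\ge\frac{cL_0R^2}{T^{5/2}\sqrt{\log T}}.$$

Appendix II contains the proof. Under Rule O, (5) gives $|\Delta_T|\le2L_0R^2/T^2$ for $T\ge2$. For general convex losses, this order is exact.

*Theorem 3:* For every $T\ge2$, there is a problem (1) on $\mathbb R^{T+2}$ in which $r$ is the indicator of the nonnegative orthant, $w_0=0$, and $F^*=L_0R^2>0$, such that Rule O gives
$$\min_{1\le t\le T}|\Delta_t|\ge cL_0R^2/T^2.$$

Appendix III contains the proof.

*Corollary 1:* Suppose that $F^*>0$ and $\kappa=L_0R^2/(\epsilon_sF^*)\ge2$. Then
$$\tau\le C\kappa^{2/5}(\log\kappa)^{-1/5}\ \text{ under Rule F or M},\qquad \tau\le C\kappa^{1/2}\ \text{ under Rule O}.$$
For every $\epsilon_s\in(0,1/2]$, each bound is attained up to a constant by a problem (1) with $\kappa=1/\epsilon_s$.

*Proof:* The upper bounds follow from $F(w_{t-1})\ge F^*$, Theorem 1, and (5). In the examples of Theorems 2 and 3, $\ell'(w^*)=0$, so $e_0\le L_0R^2/2$. Together with (5), this gives $F(w_t)\le2F^*$ for all $t$. Take the largest $T$ for which the lower bound exceeds $2\epsilon_sF^*$. Then $\tau>T$. If no such $T\ge2$ exists, $\kappa$ is bounded and $\tau\ge1$ suffices. ∎

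## IV. Worst-Case Instances

This section gives the intuition behind the proofs. Take step size 1, and suppose that every change must have size at least 1. By (5), the energy $e_t+\|v_t\|^2/2$ available near time $T$ is of order $R^2/T^2$.

An oscillation of period $P$ needs energy of order $P$. Each of its $T/P$ sharp peaks also dissipates energy of order $\log P$. The total requirement is
$$P+(T/P)\log P,$$
whose minimum has order $\sqrt{T\log T}$. This explains the relation $R^2\asymp T^{5/2}\sqrt{\log T}$.

To attain it, we treat each squared hinge as a soft wall. A collision lasting $m$ iterations creates a pulse in the objective and loses a fraction $O(1/m)$ of its energy. We arrange walls in chains that pass the remaining energy to the next collision, as in Newton's cradle. Pulses at $O(\log P)$ scales then add up to a wave whose increments stay away from zero, even at its peaks and valleys.

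*Remark 1:* Theorem 2 uses a warm start and a value of $L_0$ adapted to the data. The defaults in [1] are $w_0=0$ and the data-independent bound $(4+2\lambda_1)d$. We do not claim the lower bound for those defaults.

*Remark 2:* The loss in Theorem 3 is not claimed to have the form (2). For the squared hinge loss under Rule O, we know only that the worst case lies between the rates of Theorems 2 and 3.

*Remark 3:* The results concern when the criterion fires. They give no accuracy guarantee beyond (5).

## V. Conclusion

We determined the worst-case order of the stopping time of FISTA under the objective-change criterion, on convex problems in unrestricted dimension. With step size $1/L_0$ or a line search with a margin, it is $\kappa^{2/5}(\log\kappa)^{-1/5}$, and warm-started pairwise ranking losses attain it. With the original line search and general convex losses, it is $\kappa^{1/2}$. Changing one constant in the acceptance test therefore improves the worst-case exponent.

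## Appendix I: Proof of Theorem 1

By (5), $|\Delta_2|\le CL_0R^2$, so we may assume that $T$ is large and $R>0$. The sequence $L_t\le2L_0$ is nondecreasing and takes at most 12 values. It is therefore constant on an integer interval $I\subseteq[T/2,T]$ with $|I|\ge T/24$. Rescale $F$ so that $L_t=1$ on $I$. Then $L_0\le2^{10}$.

Put $E=72R^2/T^2$. By (5), $e_t+\|v_t\|^2\le E$ on $I$ and at the preceding index. Define
$$g_t=z_t-w_t=\beta_tv_{t-1}-v_t,\qquad \xi_t=g_t+\ell'(w_t)-\ell'(z_t).$$
When $L_t=1$, optimality of the proximal step gives $g_t-\ell'(z_t)\in\partial r(w_t)$. Hence $\xi_t\in\partial F(w_t)$. Also $\|\xi_t\|\le C\|g_t\|$.

*Step 1: Total dissipation.* We show that
$$S:=\sum_{t\in I}\|g_t\|^2\le CE.\tag{I.1}$$
The subgradient inequality for $r$ yields
$$\Delta_t\le\langle g_t,v_t\rangle+\mathcal B(w_t,z_t)-\mathcal B(w_{t-1},z_t).$$
Moreover, $2\langle g_t,v_t\rangle=\beta_t^2\|v_{t-1}\|^2-\|v_t\|^2-\|g_t\|^2$. Thus $H_t=e_t+\frac12\|v_t\|^2$ satisfies
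$$H_{t-1}-H_t\ge\Big[\tfrac12\|g_t\|^2-\mathcal B(w_t,z_t)\Big]+\mathcal B(w_{t-1},z_t).\tag{I.2}$$
Under Rule M, the bracket is at least $\|g_t\|^2/4$, and (I.1) follows.

Under Rule F, both $\ell$ and $\frac12\|\cdot\|^2-\ell$ are convex with 1-Lipschitz gradients. The Bregman divergence of such a function is at least half the squared difference of its gradients [3, Theorem 2.1.5]. With $\eta_t=\ell'(z_t)-\ell'(w_{t-1})$, (I.2) therefore gives
$$\sum_{t\in I}\big(\|\xi_t\|^2+\|\eta_t\|^2\big)\le2E.$$
Let $\zeta_t=\ell'(w_t)-\ell'(w_{t-1})$ and $Q_t=\langle\xi_t,v_t\rangle$. Cocoercivity of $\ell'$ and monotonicity of $\partial r$ give
$$\|\zeta_t\|^2\le\langle\xi_t-\xi_{t-1},v_t\rangle=Q_t-\beta_tQ_{t-1}+\langle\xi_{t-1},g_t\rangle.$$
Here $|Q_t|,|Q_{t-1}|\le CE$ by (5), and $\sum_I\theta_t\le C$ by (4). Summing gives $\sum_I\|\zeta_t\|^2\le CE+C\sqrt{ES}$. Since $g_t=\xi_t+\eta_t-\zeta_t$, we obtain $S\le CE+C\sqrt{ES}$, which proves (I.1).

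Define
$$M_t=\sup_{k\ge1}\frac1k\sum_{s\in I,\ |s-t|\le k}\|g_s\|.$$
The discrete maximal operator is bounded on square-summable sequences [12]. Therefore
$$\sum_{t\in I}M_t^2\le CE.\tag{I.3}$$

*Step 2: A slope persists in the uphill direction.* Let $1\le k\le T/16$, and suppose that the indices from $t-k-1$ to $t+k$ lie in $I$. We claim that some $s\in\{t+k,\ t-1-k\}$ satisfies
$$e_s\ge e_{t-1}+\tfrac k2|\Delta_t|-Ck^2M_t^2.\tag{I.4}$$
By (4), a product of at most $k$ factors $\beta_i$ with $i\in I$ lies in $[1/2,1]$.

Suppose first that $\Delta_t\ge0$. Then $\langle\xi_t,v_t\rangle\ge\Delta_t$. For $1\le j\le k$, the recursion $v_i=\beta_iv_{i-1}-g_i$ expresses $v_{t+j}$ as $v_t$ times a factor of at least $1/2$, plus a vector of norm at most $kM_t$. Insert this into
$$e_{t+k}\ge e_t+\sum_{j=1}^k\langle\xi_t,v_{t+j}\rangle,$$
and use $\|\xi_t\|\le CM_t$ and $e_t\ge e_{t-1}$.

If $\Delta_t<0$, then $\langle\xi_{t-1},-v_t\rangle\ge|\Delta_t|$. The reversed recursion expresses $v_{t-j}$ as $v_t$ times a factor of at least 1, plus a vector of norm at most $2kM_t$. Insert this into
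$$e_{t-1-k}\ge e_{t-1}-\sum_{j=1}^k\langle\xi_{t-1},v_{t-j}\rangle,$$
and use $\|\xi_{t-1}\|\le CM_t$. This proves (I.4).

*Step 3: Each window costs a logarithm.* Let $\epsilon=BE/\sqrt{T\log T}$, where $B$ is a large constant and $T$ is large in terms of $B$. Suppose that $|\Delta_t|\ge\epsilon$ throughout $I$. Put $W=\lceil E/\epsilon\rceil$.

Take a window of radius $60W$ inside $I$, with center $a$. Let $t_0$ maximize $e_t-\epsilon|t-a|/8$ on this window. Then $|t_0-a|\le8W$, and throughout the window
$$e_s\le e_{t_0}+\epsilon|s-t_0|/8.\tag{I.5}$$
For $t_0\le t\le t_1:=t_0+16W$, define
$$\varphi_t=e_{t_0}-e_t+\epsilon(t-t_0)/8+\epsilon.$$
Then $\epsilon\le\varphi_t\le4W\epsilon$, $\varphi_{t_0}=\epsilon$, and $\varphi_{t_1}\ge W\epsilon$.

Fix $t_0<t\le t_1$. Set $x=|\Delta_t|/\varphi_{t-1}$ and $k=\lceil8/x\rceil\le32W\le T/16$. The index $s$ in (I.4) lies in the window, so (I.5) gives
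$$e_s\le e_{t-1}+\varphi_{t-1}+\epsilon k/8\le e_{t-1}+k|\Delta_t|/4.$$
Comparison with (I.4) yields $M_t^2\ge c|\Delta_t|/k$. If $x\le1$, then $k\le9/x$ and $|\Delta_t|\ge\epsilon$. If $x>1$, then $k\le8$ and $|\Delta_t|\ge\epsilon x$. In both cases $M_t^2\ge c\epsilon x$.

On the other hand, $\log(\varphi_t/\varphi_{t-1})\le(|\Delta_t|+\epsilon/8)/\varphi_{t-1}\le2x$. Summing over $t$ gives
$$\sum_{t_0<t\le t_1}M_t^2\ge c\epsilon\log W.$$

*Step 4: Counting windows.* The interval $I$ contains at least $cT/W$ disjoint windows. By (I.3),
$$CE\ge(T/W)\,\epsilon\log W\ge cB^2E.$$
This is false for a large enough absolute constant $B$. Hence some $|\Delta_t|$ is below $\epsilon$. Undoing the scaling proves the theorem. ∎

## Appendix II: Proof of Theorem 2

For a sequence $y$, write $Dy_t=y_t-y_{t-1}$. A *hinge function* is a function
$$\phi(x)=\sum_k\frac{\omega_k}{2}\big(\langle n_k,x\rangle+b_k\big)_+^2,$$
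where $0<\omega_k\le1/4$ and the $n_k$ form a basis of unit vectors with Gram matrix at most $2I$. Its gradient is $\frac12$-Lipschitz. Its *run* is the sequence $x_t$ produced by (3) with $r=0$, $L_t=1$, and $x_0=0$.

Multiplying all $b_k$ by $\sqrt a$ multiplies the run by $\sqrt a$ and the values $\phi(x_t)$ by $a$. A sum of hinge functions in separate variables is a hinge function, and its components run independently.

For a single hinge, the iteration is
$$Dy_t=\beta_tDy_{t-1}-q_t,\qquad q_t=\omega\,(y_{t-1}+\beta_tDy_{t-1})_+.\tag{II.1}$$

*Lemma 1 (Launcher):* Let $n$ be a large integer, $\omega=2/n^2$, $y_0=1$, and $Dy_0=0$. Then $-\omega t\le Dy_t\le0$. The sequence decreases strictly until it becomes nonpositive, which happens at a time in $[n,9n]$. Moreover, $|Dy_N|\ge c/N$ for $9n\le N\le10n$.

*Proof:* By induction, $Dy_t\le0$ and $0\le q_t\le\omega$. Hence $|Dy_t|\le\omega t$ and $y_t\ge1-t(t+1)/n^2$, which is positive for $t<n$.

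We also have $q_t\ge\omega y_t$ and $\beta_t(t-1)\ge t-5$. A second induction gives $|Dy_t|\ge\omega ty_t/5$ while $y_t>0$. If $y_{8n}>0$, then by (4) each of the next $n$ steps has length at least $|Dy_{8n}|/2\ge1.6\,y_{8n}/n$. Thus $y_{9n}\le0$.

Finally, $|Dy_t|\ge c/n$ at $t=\lfloor n/2\rfloor$. The product of the $\beta_i$ from that time to $10n$ is at least $c$ by (4). ∎

For an integer $m\ge16$, put $\vartheta=\pi/m$ and define the pulse
$$h^m_j=\tfrac12\cos^{2j+2}\vartheta\,\sin^2(j\vartheta)\quad(0\le j\le m),$$
with $h^m_j=0$ otherwise. Since $\cos^m\vartheta\ge1-5/m\ge11/16$, we have $\sum_jh^m_j\ge m/9$.

*Lemma 2 (Collision):* Let $\omega=\sin^2\vartheta$, and let $m/s$ be sufficiently small. Start (II.1) at time $s$ with $y_s=0$ and $Dy_s=1$. Then
$$\Big|D\big[\tfrac\omega2(y_t)_+^2\big]-Dh^m_{t-s}\Big|\le C/s\qquad(s<t\le s+2m).$$
For $t\ge s+2m$, we have $y_t<0$ and $Dy_t=-\chi\,\beta_{s+1}\cdots\beta_t$, where $\chi\in[1/2,2]$ and $\chi=1+O(1/m+m/s)$.

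*Proof:* First replace every $\beta_t$ by 1. While the hinge is active, the recursion is $\bar y_j=\cos^2\vartheta\,(2\bar y_{j-1}-\bar y_{j-2})$, with characteristic roots $e^{\pm i\vartheta}\cos\vartheta$. Thus
$$\bar y_j=\cos^{j+1}\vartheta\,\frac{\sin(j\vartheta)}{\sin\vartheta}\quad(-1\le j\le m),\qquad D\bar y_j=-\cos^m\vartheta\quad(j\ge m).$$
In particular, $\frac\omega2(\bar y_j)_+^2=h^m_j$. Also $|D\bar y_j|\le1$, because $D\bar y_j$ is nonincreasing.

Since $\omega\le10/m^2$, one step of (II.1) is $(1+C/m)$-Lipschitz in the norm $|Dy|+|y|/m$. At a state of $\bar y$, replacing 1 by $\beta_t$ changes the next state by $O(1/s)$. Hence
$$|Dy_{s+j}-D\bar y_j|+|y_{s+j}-\bar y_j|/m\le Cm/s\qquad(0\le j\le2m).$$
The first claim follows from this estimate and the identity
$$D\big[\tfrac\omega2(y_t)_+^2\big]=\omega\,Dy_t\int_0^1(y_{t-1}+uDy_t)_+\,du.$$
At time $s+2m$, both $y$ and $Dy$ are negative, so $q_t=0$ afterwards. The estimate of $\chi$ follows because $\beta_{s+1}\cdots\beta_{s+2m}=1-O(m/s)$. ∎

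*Lemma 3 (Chain):* Let $m\ge16$, $P\ge2m$, $0\le o<P$, and $N$ be integers, with $P/N$ sufficiently small. Put $K=\lceil N/P\rceil$ and $s_k=N+o+(k-1)P$. There is a hinge function $\phi$ on $\mathbb R^{K+1}$ that vanishes at a point of squared norm at most $CN^2(1+K/m)$, and whose run satisfies
$$\Big|D\phi(x_t)-\sum_{k=1}^KDh^m_{t-s_k}\Big|\le\frac{C(1+K/m)}{N}\qquad(t\ge1).$$

*Proof:* For $t\ge N$, let $\rho_t=\beta_{N+1}\cdots\beta_t$. For $1\le k\le K$, let $(y^k,q^k,\chi_k)$ be the collision of Lemma 2 started at $s_k$, with $q^k_t=0$ for $t\le s_k$. Set
$$\omega_k=\sin^2(\pi/m),\qquad u_k=1/\rho_{s_k},\qquad J_k=(1+\chi_k)u_k,\qquad \mu=1/m+P/N.$$
By (4), $1\le u_k\le C$ and $u_{k+1}/u_k=1+O(P/N)$.

*The normals.* For $1\le k<K$, the ratios $u_{k+1}/J_k$ and $\chi_ku_k/J_{k+1}$ are positive and equal $\frac12+O(\mu)$. Let $\gamma$ be $1-\mu$ times the smallest of them. Define
$$\zeta_1=u_1,\qquad \zeta_k=u_k-\gamma J_{k-1}\quad(k\ge2),\qquad J_0=\Big(2\sum_{k=1}^K\zeta_kJ_k\Big)^{1/2}.$$
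Then $0<\zeta_k\le C\mu$ for $k\ge2$, and so $J_0^2\le C(1+K/m)$.

Let $\Gamma$ be the symmetric matrix indexed by $0,\dots,K$ with unit diagonal,
$$\Gamma_{0k}=-\zeta_k/J_0\quad(k\ge1),\qquad\Gamma_{k,k+1}=-\gamma\quad(1\le k<K),$$
and zeros elsewhere. We have
$$(\Gamma J)_0=J_0/2>0,\qquad(\Gamma J)_k=\chi_ku_k-\gamma J_{k+1}>0,$$
where $J_{K+1}=0$. Multiplying $\Gamma$ or $2I-\Gamma$ on both sides by $\operatorname{diag}(J)$ therefore gives a strictly diagonally dominant matrix. Hence $0\prec\Gamma\prec2I$. Choose $n_0,\dots,n_K$ with Gram matrix $\Gamma$.

*The trajectory.* Let $(y^0,q^0,\omega_0)$ be the launcher with $n=\lfloor N/9\rfloor$, scaled so that $Dy^0_N=-J_0$. Its initial value $b_0$ is at most $CNJ_0$. For $0\le k\le K$, define $X^k$ by
$$X^k_0=DX^k_0=0,\qquad DX^k_t=\beta_tDX^k_{t-1}+q^k_t.$$
Each $X^k$ is nondecreasing. We have $X^0=b_0-y^0$, so $DX^0_t=J_0\rho_t$ for $t\ge N$. For $k\ge1$ and $t\ge s_k$, we have $DX^k_t=u_k\rho_t-Dy^k_t$. The ratio $DX^k_t/\rho_t$ is nondecreasing, and it equals $J_k$ from time $s_k+2m$ on.

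Put $x_t=-\sum_kX^k_tn_k$ and $Y^k_t=\langle n_k,x_t\rangle+b_k$. For $k\ge1$, choose $b_k$ so that $Y^k_{s_k}=0$. To show that $x_t$ is the run of the resulting hinge function, it suffices to verify
$$q^k_t=\omega_k\big(Y^k_{t-1}+\beta_tDY^k_{t-1}\big)_+.\tag{II.2}$$
For $k\ge1$ there are three ranges.

1) For $t\le s_k$, we have $X^k_t=0$. The off-diagonal entries of $\Gamma$ are nonpositive, so $Y^k_t$ is nondecreasing and hence nonpositive. The argument in (II.2) equals $Y^k_t+\sum_j\Gamma_{kj}q^j_t\le0$. Both sides vanish.
2) For $s_k\le t\le s_k+2m$, collision $k-1$ has ended and collision $k+1$ has not begun. By the definition of $\zeta_k$, we get $DY^k_t=u_k\rho_t-DX^k_t=Dy^k_t$. Thus $Y^k_t=y^k_t$, and (II.2) follows from (II.1).
3) For $t\ge s_k+2m$, we have $DY^k_t\le-(\Gamma J)_k\rho_t<0$. Thus $Y^k_t$ stays negative, and both sides vanish at all later steps.

For $k=0$, we have $Y^0_t=y^0_t$ up to time $N$, and the argument in 3) applies from then on. This proves (II.2).

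*The estimates.* At most one collision is in progress in each step, and Lemma 2 bounds its error by $C/N$. The launcher changes the objective by at most $\omega_0^2b_0^2N\le CJ_0^2/N$ per step. This gives the bound on the increments.

At time $t^*=s_K+2m\le4N$, all $Y^k$ are nonpositive, so $\phi(x_{t^*})=0$. By (I.2), $\frac12\|Dx_t\|^2\le\phi(0)=\omega_0b_0^2/2\le CJ_0^2$. Hence $\|x_{t^*}\|^2\le CN^2J_0^2$. ∎

*Lemma 4 (Wave):* Let $\bar m\ge16$ be a power of four and $P=64\bar m$. Call $m=16,64,\dots,\bar m$ the scales. There are coefficients $a_{m,o}\ge0$ with $0\le o<P$, of which $O(P)$ are nonzero, such that
$$U_t=\sum_{m,o}a_{m,o}h^m_{t-o}$$
vanishes outside $(0,P)$ and satisfies $|DU_t|\ge2$ for $1\le t\le P$. For each scale, $\sum_oa_{m,o}\le Cm$.

*Proof:* Let $\pi^m_j=h^m_{j+1}/\sum_ih^m_i$. This is a probability vector with positive entries on $\{0,\dots,m-2\}$. Let $\Lambda_{a,b}$ be the tent that rises from 0 with slope 1 on $[0,a]$ and falls linearly to 0 on $[a,a+b]$. If $a,b=O(m)$, the convolution $\pi^m*\Lambda_{a,b}$ is a nonnegative combination of $O(m)$ translates of $h^m$, with coefficient sum $O(m)$. We add four groups of such terms.

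*Left end.* Take $\sum_m\pi^m*\Lambda_{8m,16m}$. The increments of term $m$ are nonnegative for $t\le8m$, equal 1 on $[m,8m]$, are always at least $-1/2$, and vanish for $t>25m$.

On $(2m,8m]$, scale $m$ contributes 1 and scale $m/4$ contributes at least $-1/2$. Smaller scales contribute 0, and larger scales contribute nonnegative amounts. On $[1,32]$, the total is at least $\pi^{16}_0$. So the increments of this group are at least $c$ on $[1,8\bar m]$, at least $-1/2$ on $(8\bar m,25\bar m]$, and zero afterwards.

*Right end.* Repeat the construction with the reversed vectors $\pi^m_{m-2-j}$, and reflect it by $t\mapsto P-t$.

*Peak.* For each scale, take $\pi^m*\Lambda_{8m,b}$ with an integer $b\in[8m,9m]$. Its increments pass monotonically from 1 to $-8m/b$ through the values $1-(1+8m/b)\sum_{j\le i}\pi^m_j$. Each of the $m-1$ partial sums makes this value zero for at most one $b$. Choose $b$ so that none is zero, and translate the term so that its last positive increment is at $P/2$.

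All these terms have nonnegative increments up to $P/2$ and nonpositive increments afterwards. Term $m$ has increments of size at least $8/9$ when $m\le|t-P/2|\le4m$. Term 16 has increments of size at least $c$ when $|t-P/2|\le16$.

*Flanks.* Take $\pi^{\bar m}*\Lambda_{31\bar m,31\bar m}$, again translated so that its last positive increment is at $P/2$. The shift lies in $[0,\bar m]$. Its increments have the same signs as those of the peak terms. They equal 1 on $[2\bar m,31\bar m]$ and $-1$ on $[33\bar m,62\bar m]$.

Every term vanishes outside $(0,P)$, so all offsets lie in $[0,P)$. The increments of the sum are at least $c$ on $[1,8\bar m]$ by the left end, at least $1/2$ on $(8\bar m,31\bar m]$ by the flanks, and at least $c$ on $(31\bar m,32\bar m]$ by the peak. In the same way, they are at most $-c$ on $(P/2,P]$. Multiply the sum by $2/c$. ∎

*Proof of Theorem 2:* Fix a launcher with a large absolute constant $n$, and let $N_1\ge n$ be the time at which it becomes nonpositive. Scale it so that its objective falls by at least 2 in every step up to $N_1$. Its objective is zero from then on.

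Given $N_i$, let $P_i$ be the smallest power of four that is at least $\sqrt{N_i\log N_i}$. Put $K_i=\lceil N_i/P_i\rceil$ and $N_{i+1}=N_i+K_iP_i\ge2N_i$. For each $N_i<T$, apply Lemma 4 with $P=P_i$. For each nonzero $a_{m,o}$, take the chain of Lemma 3 with $N=N_i$ and values scaled by $a_{m,o}$. Let $\phi$ be the sum of the launcher and all these chains, in separate variables. Its dimension is $d=O(T)$.

For block $i$,
$$\sum_{m,o}a_{m,o}(1+K_i/m)\le C(P_i+K_i\log P_i)\le C\sqrt{N_i\log N_i}.\tag{II.3}$$
The pulses of this block form $K_i$ consecutive copies of the wave $U$. Their increments have size at least 2 on $(N_i,N_{i+1}]$ and vanish elsewhere. By Lemma 3 and (II.3), the total error at any time is at most $C\sum_i\sqrt{\log N_i/N_i}$. This is below 1 when $n$ is large. Lemma 3 and (II.3) also give a zero $x^*$ of $\phi$ of controlled norm. Altogether,
$$|D\phi(x_t)|\ge1\quad(1\le t\le T),\qquad\|x^*\|^2\le CT^{5/2}\sqrt{\log T}.\tag{II.4}$$

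It remains to produce the training set. Put $\delta_k=-\sqrt{\omega_k}\,n_k$. Query $k$ has a relevant document with features $(\delta_k)_+$ and an irrelevant document with features $(-\delta_k)_+$. One further query has two documents with equal features and different labels. Thus $p=d+1$.

Let $\sigma>0$. Since the $\delta_k$ form a basis, some $\hat w$ satisfies $1-\langle\hat w,\delta_k\rangle=\sigma\sqrt{\omega_k}\,b_k$ for all $k\le d$. Set
$$w(x)=(M\mathbf 1+\hat w,\ M\mathbf 1)+\tfrac\sigma2(x,-x),$$
with $M$ so large that $w(x_0),\dots,w(x_T)$ and $w(x^*)$ are positive. Then
$$\ell(w(x))=\big(1+2\sigma^2\phi(x)\big)/p,$$
and $\ell'$ is $(2/p)$-Lipschitz on $\mathbb R^{2d}$. With $L_t=4/p$, iteration (3) from $w_0=w(0)$ gives $w_t=w(x_t)$ for $t\le T$.

Take $L_0=4/p$ under Rule F, and $L_0=2^{12}/p$ under Rules O and M. Both tests accept $L=4/p$ at every step. For $w^*=w(x^*)$, we have $\ell'(w^*)=0$, $F^*=1/p$, and $R^2=\sigma^2\|x^*\|^2/2$. By (II.4),
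$$|\Delta_t|\ge\frac{2\sigma^2}{p}\ge\frac{2^{-10}L_0R^2}{\|x^*\|^2}\ge\frac{cL_0R^2}{T^{5/2}\sqrt{\log T}}.$$
Finally, choose $\sigma$ so that $L_0R^2=F^*$. ∎

## Appendix III: Proof of Theorem 3

We use the following result from [13].

*Lemma 5:* Finitely many triples $(x_i,g_i,f_i)$ are the points, gradients, and values of a convex function with $L_0$-Lipschitz gradient if and only if
$$f_i-f_j-\langle g_j,x_i-x_j\rangle\ge\|g_i-g_j\|^2/(2L_0)\quad\text{for all }i,j.$$

*Proof of Theorem 3:* Take $L_0=2^{10}$, so that Rule O starts at $L=1$. Let $\mathbf e_0,\dots,\mathbf e_{T+1}$ be the standard basis. Put $l_1=20$ and $l_t=10$ for $t\ge2$. Put $a_t=\sqrt{1.1}$ for odd $t>20000$, and $a_t=1$ otherwise.

For $1\le t\le T+1$, prescribe $v_t=l_t\mathbf e_0+a_t\mathbf e_t$. With $w_0=0$, this determines $w_t\ge0$, $z_t$, and
$$g_t=z_t-w_t=-\sigma_t\mathbf e_0+\beta_ta_{t-1}\mathbf e_{t-1}-a_t\mathbf e_t,$$
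where $\sigma_1=20$ and $\sigma_t=10\theta_t$ for $t\ge2$. Let $\nu_t=\frac12(1-\beta_t^2)a_{t-1}^2\le\min\{0.55,\ 1.1\theta_t\}$. Define $f_0=0$ and
$$f_t-f_{t-1}=-l_t\sigma_t-\nu_t+\tfrac12(a_{t-1}^2-a_t^2).\tag{III.1}$$
Set $\mathcal A_t(x)=f_{t-1}+\langle g_t,x-w_{t-1}\rangle$. At both $x=w_{t-1}$ and $x=z_t$, prescribe the gradient $g_t$ and the value $\mathcal A_t(x)$.

We check the condition of Lemma 5. It holds with equality for two points with the same index. Let $x\in\{w_{s-1},z_s\}$. For $s>t$, summing (III.1) gives
$$\mathcal A_s(x)-\mathcal A_t(x)\ge0.95+\sum_{j=t}^{s-1}\big[l_j(\sigma_t-\sigma_j)-\nu_j\big].$$
For $x=z_s$, this uses $\langle g_s-g_t,v_{s-1}\rangle\ge0$. The term $j=t$ is at least $-0.55$. If $t=1$, the other terms are positive. If $t\ge2$, then
$$\theta_t/\theta_j\ge\alpha_j/\alpha_t\ge1+(j-t)/(2\alpha_t),$$
so term $j$ is at least $\theta_j\,(50(j-t)/\alpha_t-1.1)$. At most $0.022\alpha_t$ terms with $j>t$ are negative, and each is at least $-2.2/\alpha_t$. Hence the difference is at least $0.35$.

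For $s<t$, the same summation gives
$$\mathcal A_s(w_{s-1})-\mathcal A_t(w_{s-1})\ge\beta_t-0.05+\sum_{j=s}^{t-1}\big[l_j(\sigma_j-\sigma_t)+\nu_j\big].$$
Moving to $z_s$ lowers the difference by at most $l_s(\sigma_s-\sigma_t)$. At both points it is therefore at least $\beta_t+\nu_{t-1}-0.05\ge0.45$. Since $\|g_s-g_t\|^2/(2L_0)\le409/2048<0.35$, all these conditions hold.

Add the point $w^*=w_T+11(T+1)\mathbf e_0$, with gradient 0 and value $f_T-103$. All earlier values are at least $f_T-101$. Since $\mathcal A_t(w_T)\le f_T$ and $\sigma_t\ge10/(T+1)$, we also have $\mathcal A_t(w^*)\le f_T-110$. As $\|g_t\|^2/(2L_0)<1$, the conditions involving $w^*$ hold. Lemma 5 now gives a function $\ell$ with minimizer $w^*\ge0$ and $R\le CT$. Add a constant to $\ell$ so that $F^*=L_0R^2$.

For $t\le T$,
$$\mathcal B(w_t,z_t)=f_t-\mathcal A_t(w_t)=\tfrac12\big(\|g_t\|^2-\sigma_t^2\big).$$
Thus Rule O accepts $L=1$ in each of these steps and produces the prescribed iterates.

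For $t\le20000$, (4) and (III.1) give $|\Delta_t|\ge100/t\ge0.005$. For larger $t$, the last term of (III.1) has size $0.05$, and the other two total at most $405/t<0.021$. Hence $|\Delta_t|\ge0.005\ge cL_0R^2/T^2$ for all $t\le T$. ∎
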